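\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\inP}{\stackrel{P}{\to}}

\begin{document}

\title[Converses for the ME Plot]{Why does a Linear Mean Excess Plot
Force a Domain of Attraction?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ghosh and Resnick proved that if the normalized empirical mean excess
converges along every intermediate sequence, then the underlying
distribution is in a maximal domain of attraction. We give a short proof
that covers the Fr\'echet, Weibull and Gumbel cases. A diagonal argument
carries the hypothesis over to fixed fractions of the sample, where the
strong law of large numbers applies, and one integration finishes each
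case. No moment assumption is needed.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The mean excess (ME) plot is a graphical check of whether the excesses
over a high threshold can be modelled by a generalized Pareto
distribution. Let $X,X_1,X_2,\dots$ be iid with distribution function
$F$, tail $\bar F=1-F$ and right endpoint $x_F\le\infty$, and let
$X_{(1)}\ge\dots\ge X_{(n)}$ be the order statistics of $X_1,\dots,X_n$.
The ME function and its empirical version are
\[
M(u):=\frac{E(X-u)^+}{\bar F(u)}\quad(u<x_F),\qquad
\hat M(u):=\frac{\sum_{i=1}^n(X_i-u)^+}{\sum_{i=1}^n I_{[X_i>u]}}
\quad(u<X_{(1)}),
\]
and the plot consists of the points $(X_{(i)},\hat M(X_{(i)}))$. A
generalized Pareto distribution with finite mean has a linear ME
function, so one looks for linearity in the upper part of the plot.

\citet{GR11} asked what such linearity implies about $F$. They answered
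with three theorems, one for each extreme value type, about the statistic
\[
T_{n,k}:=\frac1k\sum_{i=1}^k\big(X_{(i)}-X_{(k+1)}\big)
=\frac1k\sum_{i=1}^n\big(X_i-X_{(k+1)}\big)^+,
\]
which equals $\hat M(X_{(k+1)})$ in the absence of ties. If $T_{n,k}$,
suitably normalized, converges in probability whenever $k\to\infty$ and
$n/k\to\infty$, then $F$ is in the corresponding domain of attraction.

We derive all three theorems from one observation. A hypothesis about
\emph{every} such sequence $k$ also controls $k=\lfloor n/t\rfloor$ for
each large fixed $t$, and for this choice $T_{n,k}$ is essentially a
sample mean. The argument also removes the assumptions
$E[X^{1+\epsilon}]<\infty$ and $EX^+<\infty$ that Ghosh and Resnick make
in the Fr\'echet and Gumbel cases.

\subsection{Background}
The direct results are due to \citet{GR10}. For instance, if $\bar F$ is
regularly varying with index $-1/\xi$, where $0<\xi<1$, and
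$\gamma=\xi/(1-\xi)$, then for $k\to\infty$ and $n/k\to\infty$,
\begin{equation}\label{eq:plot}
\mathcal S_n:=\frac1{X_{(k)}}
\big\{\big(X_{(i)},\hat M(X_{(i)})\big):2\le i\le k\big\}
\inP\{(x,\gamma x):x\ge1\}
\end{equation}
in the Fell topology on closed subsets of $\mathbb R^2$. They obtain
linear limits in the Weibull and Gumbel domains as well.

Converses begin with \citet{Mason82}, who characterized convergence of
$T_{n,k}$ to a positive constant and hence consistency of Hill's
estimator. See also \citet[Section 3.2]{dHF06}, and \citet{Lo12} for
characterizations by several statistics. Those converses work with
particular sequences $k$, which our method does not do.

The proofs in \citet{GR11} first condition on the threshold. They then
use Laplace transforms with R\'enyi's representation or, in the Gumbel
case, a criterion for relative stability of triangular arrays. The random
threshold is removed by means of the central limit theorem for
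intermediate order statistics and a subsequence construction, and the
Gumbel case ends with an argument in $\Gamma$-variation.
Lemma~\ref{lem:diag} below is a standard diagonal argument of the same
kind as that construction (they acknowledge G.~Samorodnitsky for help
with a subsequence argument). The simplification comes from applying it
at the start, after which the other tools are unnecessary. Our remaining
ingredients are classical. Strong consistency of the empirical ME
function on fixed intervals goes back to \citet{Yang78}, and the identity
\eqref{eq:ode} is the one behind Karamata's theorem and the integral
characterization of the Gumbel domain by \citet{dH70}.

\subsection{Notation and standard facts}
A sequence of integers $k=k_n$ with $1\le k<n$ is \emph{intermediate} if
it is nondecreasing, $k\to\infty$ and $n/k\to\infty$. Convergence in
probability of a ratio includes the requirement that its denominator be
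nonzero with probability tending to one.

The quantile function $b(t):=\inf\{u:F(u)\ge1-1/t\}$, $t>1$, is
nondecreasing and left continuous, and
\begin{equation}\label{eq:switch}
b(t)\le u\iff\bar F(u)\le1/t .
\end{equation}
For measurable, eventually positive $U$, we write $U\in RV_\rho$ if
$U(tx)/U(t)\to x^\rho$ as $t\to\infty$ for all $x>1$. We allow
$\rho=\infty$, with $x^\infty=\infty$ and $1/\infty=0$. Four textbook
facts will be used.

\begin{itemize}
\item[(a)] \emph{If $U$ is eventually positive and locally absolutely
continuous, and $tU'(t)/U(t)\to\rho\in\mathbb R$, then $U\in RV_\rho$.}
To see this, integrate $U'/U$ from $t$ to $tx$.

\item[(b)] \emph{If $b\in RV_\rho$ with $0<\rho\le\infty$, then
$\bar F\in RV_{-1/\rho}$.} Indeed, fix $x,c>1$ and put
$\lambda=x^{1/\rho}$ and $t=1/\bar F(u)$. For large $u$,
\[
b(\lambda t/c)\le xb(t)\le xu<xb(ct)\le b(\lambda c^2t),
\]
so $\lambda/c\le\bar F(u)/\bar F(xu)<\lambda c^2$ by \eqref{eq:switch}.
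Now let $c\downarrow1$.

\item[(c)] If $a\in RV_0$, then $a(tx)/a(t)\to1$ locally uniformly in
$x>0$, and $a$ is asymptotic to a positive continuous function
\citep[Theorems 1.2.1 and 1.3.1]{BGT89}.

\item[(d)] $F$ is in the Fr\'echet domain of attraction iff
$\bar F\in RV_{-\alpha}$ for some $\alpha\in(0,\infty)$. It is in the
Weibull domain iff $x_F<\infty$ and $\bar F(x_F-1/\cdot)\in RV_{-\alpha}$
for some such $\alpha$. It is in the Gumbel domain iff
$(b(tx)-b(t))/a(t)\to\log x$ for some positive function $a$ and all $x>0$
\citep[Theorems 1.1.6 and 1.2.1]{dHF06}.
\end{itemize}

\section{What does convergence of the ME plot imply?}\label{sec:main}

We first turn the hypothesis into a statement about $F$. The population
counterpart of $T_{n,k}$ is
\[
e(t):=t\,E\big(X-b(t)\big)^+\in[0,\infty],\qquad t>1.
\]
More precisely, if $t$ is a fixed continuity point of $b$ and $n/k\to t$,
then
\begin{equation}\label{eq:lln}
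X_{(k+1)}\to b(t)\quad\text{and}\quad T_{n,k}\to e(t)
\qquad\text{almost surely.}
\end{equation}
The first limit follows from the strong law for the number of
observations above $u$, because $\bar F(u)>1/t$ for $u<b(t)$ and
$\bar F(u)<1/t$ for $u>b(t)$. The second follows from
\[
\Big|T_{n,k}-\frac1k\sum_{i=1}^n\big(X_i-b(t)\big)^+\Big|
\le\frac nk\,\big|X_{(k+1)}-b(t)\big|
\]
and the strong law for nonnegative variables, which holds whether or not
the mean is finite. The next lemma connects fixed fractions with
intermediate sequences.

\begin{lemma}\label{lem:diag}
Let $A_{n,k}$ be events such that $P(A_{n,k_n})\to1$ for every
intermediate sequence. Then there is $L>1$ such that for each $t>L$,
\[
P\big[A_{n,\lfloor n/t\rfloor}\text{ occurs for infinitely many }n\big]
\ge1/2.
\]
\end{lemma}

\begin{proof}
It suffices to find $L$ such that $P(A_{n,k})\ge1/2$ whenever $k\ge L$
and $n/k\ge L$. If there is none, we can choose strictly increasing
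sequences $n_j$ and $\ell_j$ with $n_j/\ell_j>j$ and
$P(A_{n_j,\ell_j})<1/2$. Put $k_n=\ell_j$ for $n_j\le n<n_{j+1}$, and
$k_n=1$ for $n<n_1$. This sequence is intermediate and contradicts the
hypothesis.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\phi:(1,\infty)\times\mathbb R\to\mathbb R$ be continuous, and
suppose that for every intermediate sequence
\begin{equation}\label{eq:hyp}
\frac{T_{n,k}}{\phi(n/k,X_{(k+1)})}\inP1 .
\end{equation}
Then $0<e(t)<\infty$ for all $t>1$, and $e(t)\sim\phi(t,b(t))$ as
$t\to\infty$.
\end{lemma}

\begin{proof}
Given $\epsilon>0$, apply Lemma~\ref{lem:diag} to the events
\[
\big|T_{n,k}-\phi(n/k,X_{(k+1)})\big|
\le\epsilon\,\big|\phi(n/k,X_{(k+1)})\big|.
\]
For a continuity point $t>L$ of $b$ and $k=\lfloor n/t\rfloor$, there is
an outcome for which \eqref{eq:lln} holds and this inequality holds
infinitely often. Passing to the limit gives
\begin{equation}\label{eq:close}
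\big|e(t)-\phi(t,b(t))\big|\le\epsilon\,\big|\phi(t,b(t))\big|.
\end{equation}
In particular $EX^+<\infty$, so $e$ is finite and, like $b$, left
continuous. Since continuity points of $b$ are dense, \eqref{eq:close}
holds for all $t>L$.

It remains to see that $e>0$. If $e(t)=0$, then $b(t)=x_F$ is an atom of
$F$. Along an intermediate sequence we would then have $T_{n,k}=0$
eventually, almost surely, contrary to \eqref{eq:hyp}.
\end{proof}

The rest is calculus. Note that $X$ is distributed as $b(Y)$, where $Y$
has density $s^{-2}$ on $(1,\infty)$. So when $e$ is finite,
\begin{equation}\label{eq:m}
m(t):=b(t)+e(t)=t\int_t^\infty b(s)\,\frac{ds}{s^2}.
\end{equation}
Hence $m$ is locally absolutely continuous, and almost everywhere
\begin{equation}\label{eq:ode}
t\,m'(t)=m(t)-b(t)=e(t).
\end{equation}
The next three theorems are Theorems 2.1--2.3 of \citet{GR11}, without
moment assumptions.

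\subsection{Fr\'echet case}\label{subsec:frechet}

\begin{theorem}\label{thm:frechet}
Let $\gamma>0$, and suppose that for every intermediate sequence
\begin{equation}\label{eq:frechet}
\frac1{kX_{(k+1)}}\sum_{i=1}^k\big(X_{(i)}-X_{(k+1)}\big)\inP\gamma .
\end{equation}
Then $\bar F\in RV_{-1-1/\gamma}$, so $F$ is in the Fr\'echet domain of
attraction.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:transfer} with $\phi(t,x)=\gamma x$ gives $e\sim\gamma b$.
Thus $b$ is eventually positive and $m\sim(1+\gamma)b$. By
\eqref{eq:ode},
\[
\frac{t\,m'(t)}{m(t)}=\frac{e(t)}{m(t)}\to\frac\gamma{1+\gamma}.
\]
By (a), $m$ and therefore $b$ belong to $RV_{\gamma/(1+\gamma)}$. Now
apply (b).
\end{proof}

\subsection{Weibull case}\label{subsec:weibull}

\begin{theorem}\label{thm:weibull}
Let $\kappa\in\mathbb R$ and $\gamma>0$, and suppose that for every
intermediate sequence
\begin{equation}\label{eq:weibull}
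\frac1{k(\kappa-X_{(k+1)})}\sum_{i=1}^k\big(X_{(i)}-X_{(k+1)}\big)
\inP\gamma .
\end{equation}
Then $\kappa=x_F$, $\gamma\le1$ and
$\bar F(\kappa-1/\cdot)\in RV_{1-1/\gamma}$. In particular, $F$ is in the
Weibull domain of attraction unless $\gamma=1$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:transfer} with $\phi(t,x)=\gamma(\kappa-x)$ gives
$e\sim\gamma(\kappa-b)$. Thus $b<\kappa$ and
$(\kappa-m)/(\kappa-b)\to1-\gamma$. By \eqref{eq:m}, for $x>1$,
\begin{equation}\label{eq:lower}
\kappa-m(t)\ge t\int_t^{tx}\big(\kappa-b(s)\big)\frac{ds}{s^2}
\ge\Big(1-\frac1x\Big)\big(\kappa-b(tx)\big)>0,
\end{equation}
so $\gamma\le1$. Put $\rho=\gamma/(1-\gamma)\in(0,\infty]$.

If $\gamma<1$, then by \eqref{eq:ode} the function $U=1/(\kappa-m)$
satisfies $tU'/U=e/(\kappa-m)\to\rho$, so $U\in RV_\rho$ by (a). If
$\gamma=1$, then \eqref{eq:lower} gives $\kappa-b(tx)=o(\kappa-b(t))$. In
both cases $1/(\kappa-b)\in RV_\rho$. This function is therefore
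unbounded, so $x_F=\kappa$. It is the quantile function of
$1/(\kappa-X)$, whose tail is $\bar F(\kappa-1/\cdot)$, and (b) completes
the proof.
\end{proof}

\begin{remark}
In \citet{GR11}, $\gamma$ stands for $-\xi/(1-\xi)$ with $\xi<0$, and the
value $\gamma=1$ is regarded as impossible. It can occur in
\eqref{eq:weibull}, so the exception is needed. Take $\kappa=0$ and
$X=-\exp(-Y)$, with $Y$ as above. One minus the left side of
\eqref{eq:weibull} is $k^{-1}\sum_{i\le k}\exp(Y_{(k+1)}-Y_{(i)})$. Given
$Y_{(k+1)}=y$, this has mean $y\int_y^\infty\exp(y-s)s^{-2}ds\le1/y$, so
it tends to $0$ in probability. But $\bar F(-1/z)=1/\log z$ for large
$z$, and by (d) this $F$ is not in the Weibull domain.
\end{remark}

\subsection{Gumbel case}\label{subsec:gumbel}

\begin{theorem}\label{thm:gumbel}
Let $a\in RV_0$, and suppose that for every intermediate sequence
\[
\frac1{k\,a(n/k)}\sum_{i=1}^k\big(X_{(i)}-X_{(k+1)}\big)\inP1 .
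\]
Then $F$ is in the Gumbel domain of attraction.
\end{theorem}

\begin{proof}
By (c) we may take $a$ continuous. Lemma~\ref{lem:transfer} with
$\phi(t,x)=a(t)$ gives $e\sim a$, so $e(ty)/a(t)\to1$ locally uniformly
in $y>0$. Since $b=m-e$, integrating \eqref{eq:ode} gives, for $x>0$,
\[
\frac{b(tx)-b(t)}{a(t)}
=\int_1^x\frac{e(ty)}{a(t)}\,\frac{dy}y-\frac{e(tx)-e(t)}{a(t)}
\to\log x .
\]
This is the criterion in (d).
\end{proof}

\subsection{A supplement on ties}\label{subsec:ties}
The three theorems are now proved. In the Fr\'echet case, \citet{GR11}
introduce \eqref{eq:frechet} as a consequence of the set convergence
\eqref{eq:plot}, and their proof uses only \eqref{eq:frechet}. When there
are ties, however, $T_{n,k}$ may differ from $\hat M(X_{(k+1)})$. For
completeness we check that our method also works from \eqref{eq:plot}
alone, for arbitrary $F$.

\begin{proposition}
If $\gamma>0$ and \eqref{eq:plot} holds for every intermediate sequence,
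then $\bar F\in RV_{-1-1/\gamma}$.
\end{proposition}

\begin{proof}
Every open disc centred on the limiting ray meets $\mathcal S_n$ with
probability tending to one. A small disc about $(2,2\gamma)$ shows that
$P[X_{(1)}>\frac32X_{(k)}>0]\to1$. Since $X_{(k)}\inP x_F$, this forces
$x_F=\infty$.

Fix $0<\epsilon<\gamma/7$ and a small $\delta>0$. Suppose $X_{(k)}>0$ and
$\mathcal S_n$ meets the disc of radius $\delta$ about
$(j\delta,\gamma j\delta)$ for each integer $j$ with $1\le j\delta\le10$.
Each $x\in[2,9]$ then lies between the abscissae of two points of
$\mathcal S_n$ that are within $O(\delta)$ of $(x,\gamma x)$. The
function $u+\hat M(u)$ is nondecreasing, being the mean of the
observations above $u$. So
$\hat M(xX_{(k)})/X_{(k)}=\gamma x+O(\delta)$, with a constant depending
only on $\gamma$. Lemma~\ref{lem:diag} therefore applies to the events
\[
|\hat M(u)-\gamma u|\le\epsilon u
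\quad\text{for all }u\in\big(2X_{(k)},9X_{(k)}\big).
\]
By the strong law, $\hat M(u)\to M(u)\le\infty$ almost surely for each
fixed $u$. Together with \eqref{eq:lln}, this shows that for every large
continuity point $t$ of $b$,
\[
|M(u)-\gamma u|\le\epsilon u
\quad\text{for all }u\in J_t:=\big(2b(t),9b(t)\big).
\]

In particular $M(3b(t))<M(4b(t))$, so $F$ puts mass on $(3b(t),4b(t)]$.
This interval thus contains $b(t')$ for some continuity point $t'>t$, and
$J_{t'}$ overlaps $J_t$. Iterating, we cover a half-line by such
intervals. Hence $M(u)\sim\gamma u$. Finally,
$U(u)=\int_u^\infty\bar F(s)\,ds$ satisfies
$uU'(u)/U(u)=-u/M(u)\to-1/\gamma$, so $\bar F=U/M\in RV_{-1-1/\gamma}$
by (a).
\end{proof}

\end{document}
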